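# DECOV: Quantization as a Change of Variables for Unconstrained First-Order Methods in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantized optimization methods are usually designed and analyzed one at a time. We show that in high dimension one scheme serves all unconstrained first-order methods. With high probability, the quantized run of a method on $f=\frac1N\sum_i f_i$ is identical to its full-precision run on $f\circ G$, for a single matrix $G$. If the server broadcasts $R+o(1)$ bits per coordinate of each gradient, the condition number of $G$ can be made arbitrarily close to
$$\frac{2^R+1}{2^R-1}.$$
Over long runs with long words, no scheme achieves a smaller value. Each worker sends $\frac12\log_2N+O(1)$ bits per coordinate, however different the local functions are.

The scheme needs shared randomness and full participation, and it stores all past directions. The dimension must exceed the number of iterations times the word length, up to logarithmic factors. We count bits, not computation. A variant, which sends some inner products exactly and slightly more uplink bits, also transfers the guarantees of stochastic span methods.

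## 1 Introduction

When a model is trained on many machines, sending gradients can cost more than computing them. Quantization lowers this cost but perturbs the method. As a result, each new method and each new class of objectives has needed its own quantized version and its own proof.

Ye, Xiao and Sun [1] asked for a unified way to design quantized methods, judged by the gap to their unquantized counterparts. Their scheme DEED treats quantization as a diminishing perturbation of a contraction. It needs the contraction and its rate, its bit count hides logarithms of the condition number $\kappa$, and momentum requires a separate proof.

We answer their question in high dimension. The quantization errors of an entire run can be arranged so that together they form one linear change of variables. We call the scheme Double Encoding as a Change of Variables (DECOV). Write $D_R=(2^R+1)/(2^R-1)$. Our contributions are as follows.

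- **General analysis.** We make a sequence of lossy encodings consistent with one matrix $G$ and its transpose. The condition number of $G$ is controlled by the operator norm of the matrix of encoding errors (Theorem 2.2).
- **General quantization scheme.** DECOV attains condition number $(1+\gamma)D_R$ for any fixed $\gamma>0$. It uses about $R$ bits per coordinate on the downlink and $\frac12\log_2N+O(1)$ on the uplink. It needs no knowledge of the method or the objective (Theorem 3.1).
- **Optimality.** The constant $D_R$ cannot be lowered, even by interactive randomized schemes (Theorem 3.2). For example, one bit per coordinate corresponds to condition number $3$.

The results cover the three settings of [1], with full participation.

**Frequent-communication large-memory.** Every deterministic method that tolerates rounding to the word length keeps its guarantee, with problem parameters changed by constant factors. This includes nonsmooth, nonconvex and saddle-point problems.

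**Frequent-communication small-memory.** If a few inner products are sent exactly, the run is close in total variation to one in which $G$ is drawn in advance. Guarantees of stochastic span methods then transfer as well (Theorem 3.3).

**Infrequent-communication.** Updates that contract in mean square, such as rounds of Federated Averaging, satisfy their usual recursion with no quantization error term. Only the rate changes, by a constant factor (Corollary 3.4).

| Scheme | Methods | Objectives | Bits per coordinate |
|---|---|---|---|
| DEED [1] | GD, SGD, FedAvg, Nesterov | smooth, strongly convex | $\tilde O(1)$, hiding $\log\kappa$ |
| DQ [3], one worker | GD, Nesterov, heavy ball | smooth, strongly convex | constant |
| Transfer theorem [7] | any | convex | enough for gradient error of order $\varepsilon/T$ |
| **DECOV**, high dimension | any unconstrained | any | $R+o(1)$ down, $\frac12\log_2N+O(1)$ up |

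*Table 1: General-purpose schemes for $T$ steps and accuracy $\varepsilon$. With $F$-bit words, the last row needs $d\gg T\log T\,(F+\log(Nd))$.*

The codes that attain $D_R$ use exhaustive search. Appendix D.1 gives a version with polynomially many arithmetic operations and slightly more bits. Related work is discussed in Appendix A.

## 2 General Analysis Framework

### 2.1 Motivation

A lossy quantizer is not linear on $\mathbb R^d$. However, a run of length $T\ll d$ shows it only $T$ vectors, and a linear map may be chosen freely on each new direction. We let the quantizer make that choice.

Three things must hold. The map applied to queries must be the transpose of the map applied to gradients. Later choices must not contradict earlier answers. The final map must be well conditioned. A triangular structure gives the first two properties. The third holds because random errors point in nearly orthogonal directions.

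### 2.2 Content of the Framework

A server and $N$ workers share random coins and minimize
$$f(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad x\in\mathbb R^d,\tag{1}$$
where worker $i$ holds $f_i$. Messages are self-delimiting, and local arithmetic is exact. A quantity is *public* if every node knows it.

Let $\mathcal Z$ be the set of integer vectors with entries of absolute value at most $2^F$. After a choice of unit, these are the vectors that a full-precision implementation sends. A scheme gives public answers to two kinds of requests.

- **Pull.** Worker $i$ holds $g_i\in\mathcal Z$. The argument is $g=\sum_ig_i$.
- **Push.** The argument $u$ is public. It is given as a vector in $\mathcal Z$ plus a real linear combination of earlier answers.

Each request may depend arbitrarily on the past.

**Definition 2.1 (Linear scheme).** A scheme is *$D$-linear* for $T$ requests, with failure probability $\eta$, if the following holds for every way of choosing the requests. With probability at least $1-\eta$, there is one matrix $G$ with singular values in $[1/D,1]$ such that every pull is answered by $G^\top g$ and every push by $Gu$.

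To quantize a method, every node runs a copy of it. When the method queries $u$, the nodes push $u$ and obtain $x=Gu$. They then pull the local gradients at $x$. The method receives $G^\top\nabla f(Gu)=\nabla(f\circ G)(u)$, up to the rounding to $\mathcal Z$.

**Algorithm 1 (general framework).** Keep matrices $Q=[q_1,\dots,q_j]$ and $P=[p_1,\dots,p_j]$, initially empty. Let $V$ be the range of $Q$, let $\Pi$ be the orthogonal projection onto $V^\perp$, and let $\Lambda=Q^\top P$.

*Pull $g$:*

1. Set $b=\Lambda^{-1}Q^\top g$ and $w=g-Pb$. If $w=0$, return $Qb$.
2. Encode $w$ by a unit vector $q\perp V$ with $\langle q,w\rangle\ne0$ and a number $\beta\ne0$.
3. Return $Qb+\beta q$. Append $q$ to $Q$ and $p=w/\beta$ to $P$.

*Push $u$:*

1. If $\Pi u\neq0$, append $\Pi u/\|\Pi u\|$ to both $Q$ and $P$.
2. Return $Q\Lambda^{-\top}Q^\top u$.

No node needs to know $P$. The answers use only $Q$ and scalars.

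**Theorem 2.2.** Let $Q,P,V$ be the final state of Algorithm 1.

1. Let $H$ be any invertible matrix with $HQ=P$ and $HV^\perp\subseteq V^\perp$. Then every pull was answered by $H^{-1}g$ and every push by $H^{-\top}u$.
2. Suppose $\|Q-P\|\le r<1$ in operator norm, and multiply all answers by $1-r$. They are then the answers of one matrix $G$ with singular values in $[\frac{1-r}{1+r},1]$.

## 3 Application of DECOV in Three Settings

It remains to encode $w$, which is a sum of private vectors $w_i$. These may nearly cancel, so separate encodings with small relative error would not suffice. We encode twice, as in [1].

Let $\rho=2^{-R}$ and $\theta_0=\arcsin\rho$, and let $\delta$ be a small multiple of $\gamma$. DECOV is Algorithm 1 with the encoding below. Its answers are scaled as in Theorem 2.2, with $r=\rho+O(\delta)$. Appendix C gives the details.

**Algorithm 2 (encoding of $w$).**

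1. Use a few random inner products to find a public $s$ with $\|w\|\le s\le2\|w\|$.
2. Each worker rounds $w_i$ on a randomly rotated and shifted grid, and sends a linear hash of the result. From the sum of the hashes, the server recovers $y$ with $\|y-w\|\le\delta\|w\|/2$.
3. From a shared sequence of independent uniform unit vectors in $V^\perp$, the server selects the first vector $c$ with $\angle(c,y)\in[\theta_0,\theta_0+\delta]$. It broadcasts the index.
4. All nodes round $dc$ to the nearest integer vector $z$. They set $q=\Pi z/\|\Pi z\|$ and $\beta=\langle q,w\rangle/(1-\rho^2)$.

### 3.1 Frequent-communication large-memory

A deterministic method with $n$ gradient evaluations makes $2n+1$ requests. Function values cost one further word per worker.

Let $\tilde f=f\circ G$, and start at $0$. Since the singular values of $G$ lie in $[1/D,1]$, the chain rule gives the following.

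- Convexity and the initial gap are preserved. Lipschitz and Hölder constants of $f$ and of its derivatives do not increase, and neither does the rounding error of the gradient.
- The strong convexity constant $\mu$ becomes at least $\mu/D^2$. A minimizer $x^*$ becomes $u^*=G^{-1}x^*$, with $\|u^*\|\le D\|x^*\|$.
- An output $x=Gu$ satisfies $f(x)=\tilde f(u)$, $\|x-x^*\|\le\|u-u^*\|$ and $\|\nabla f(x)\|\le D\|\nabla\tilde f(u)\|$.
- A monotone $L$-Lipschitz operator $A$ becomes $G^\top A(G\,\cdot)$, which has both properties.

Hence the accelerated bounds for smooth convex problems grow by a factor $D$. The $\varepsilon^{-2}$ bounds for nonsmooth convex and smooth nonconvex problems grow by $D^2$. Only the parameters of the average $f$ enter these bounds.

### 3.2 Frequent-communication small-memory

In Definition 2.1, $G$ may depend on the sampled gradients. A guarantee in expectation for each fixed objective therefore need not transfer. We remove this dependence for the following methods.

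A *span method* queries linear combinations of the gradients it has received. The coefficients may depend on the inner products of those gradients, on function values and on the method's own coins. Examples are SGD with momentum, accelerated SGD, norm-clipped SGD and stochastic extragradient.

The *run* of such a method is the sequence of points $x$, oracle outputs and these inner products. It depends on $G$ only through $GG^\top$.

### 3.3 Infrequent-communication

In round $t$ the workers start from $x_t$ and do any local computation. The unquantized update would be $x_t-g_t$, where $g_t$ is a sum of local vectors in $\mathcal Z$. For Federated Averaging, $g_t$ is $x_t$ minus the average of the local models.

The quantized method starts from $u_0=0$ and sets
$$x_t=\mathrm{push}(u_t),\qquad u_{t+1}=u_t-\mathrm{pull}(g_t).\tag{2}$$

### 3.4 Theoretical Analysis

Fix $R>0$, $\gamma\in(0,1)$ and $\eta\in(0,\frac12]$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $R$. The upper bounds use $D=(1+\gamma)D_R$ and assume
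$$d\ge C\gamma^{-2}\big(T+\log(1/\eta)\big).\tag{3}$$

**Theorem 3.1.** Under (3), DECOV is $D$-linear for $T$ requests with failure probability $\eta$. For some $S=O\big(T\log(T/\eta)(F+\log(Nd))\big)$, its costs are as follows.

- A push costs at most $S$ bits per link.
- In a pull, the server broadcasts at most $Rd+S$ bits.
- In a pull, each worker sends at most $d\big(\frac12\log_2N+\log_2(C/\gamma)\big)+S$ bits.

If $N=1$, a pull can instead be served with $Rd+S$ bits from the worker and none from the server.

**Theorem 3.2.** Let $D>1$ and $n\ge1$ be arbitrary, and let $F\ge C_Dn+\log_2d$, where $C_D$ depends only on $D$. Suppose a scheme is $D$-linear for $2n$ requests with failure probability $\frac12$. Suppose also that it sends at most $Bdn$ bits to each worker if $N\ge2$, or to the server if $N=1$. Then
$$B\ge\log_2\frac{D+1}{D-1}-\frac5n .$$

The equation $R=\log_2\frac{D+1}{D-1}$ is equivalent to $D=D_R$. The two theorems therefore match as $d\to\infty$ and then $n\to\infty$.

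**Remark.** An overhead of order $TF$ is inherent in Definition 2.1 when $T\le d$. Once the first $t$ coordinate vectors have been pulled, the answer to any vector supported on those coordinates reveals all of its $tF$ bits.

**Theorem 3.3.** Assume (3), allow arbitrary real local vectors, and allow real scalars to be sent exactly. There are a variant of DECOV and a distribution $\mathcal G$ on matrices with singular values in $[1/D,1]$, depending only on $d,R,\gamma$, with the following property.

For every stochastic oracle and every span method making at most $T$ requests, the law of the quantized run is within total variation distance $\eta$ of the unquantized run with $G\sim\mathcal G$ drawn independently in advance.

A request sends $O(T+\log(1/\eta))$ scalars per link. A pull also uses $Rd+O(\log d)$ broadcast bits and, in expectation, $O\big(d[\log(2N/\gamma)+\log\log(4T/\eta)]\big)$ bits from each worker.

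**Corollary 3.4.** Run (2) for $n$ rounds with the scheme of Theorem 3.1, where $T=2n+1$. Suppose that along the run, for constants $a_t\in[0,1]$ and $\sigma_t$,
$$\mathbb E\big[\|x_t-g_t-x^*\|^2\mid\text{past}\big]\le(1-a_t)\|x_t-x^*\|^2+\sigma_t^2 .$$
Then, for an event $\mathcal E$ of probability at least $1-\eta$,
$$\mathbb E\big[\|x_n-x^*\|^2\mathbf 1_{\mathcal E}\big]\le D^2\|x^*\|^2\prod_{t<n}\Big(1-\frac{a_t}{D^2}\Big)+\sum_{t<n}\sigma_t^2\prod_{t<k<n}\Big(1-\frac{a_k}{D^2}\Big).$$

The recursions used in [1] for gradient descent, SGD under weak growth and Federated Averaging have this form.

## 4 Quantization of Nesterov Acceleration

Momentum needs no new quantization argument. We work out this case to account for the word length explicitly.

**Theorem 4.1.** Let $f$ in (1) be $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu$ and $\|x^*\|\le1$. Let $\varepsilon\in(0,1)$ and $D=(1+\gamma)D_R$. Of the local functions, assume only that $\|\nabla f_i\|\le KL$ within distance $7D\sqrt\kappa$ of $x^*$, for some $K\ge1$. Suppose
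$$d\ge C\gamma^{-2}\sqrt\kappa\,\log^3\frac{NdK\kappa}{\varepsilon\eta}.$$
With probability at least $1-\eta$, Nesterov's method under DECOV finds $x$ with $f(x)-f(x^*)\le\varepsilon L$ in $\lceil D\sqrt\kappa\ln(4/\varepsilon)\rceil$ iterations. Each iteration uses at most $(R+\gamma)d$ broadcast bits and $d\big(\frac12\log_2N+\log_2(C/\gamma)\big)$ bits from each worker.

The bits per iteration do not depend on $\kappa$ or $\varepsilon$. The local functions need not be convex, and their gradients need not be Lipschitz.

## 5 Conclusion

In high dimension, quantization at $R$ bits per coordinate can be made equivalent to a change of variables with condition number close to $D_R$, and this value is optimal. Convergence proofs can then be taken from the unquantized literature. We have not treated constraints, partial participation or memory below $Td$ numbers, and we report no experiments.

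## A Outline, Definition and Related Work

Appendix B proves Theorem 2.2. Appendix C specifies the encodings. Appendix D proves the results of Section 3, and Appendix E proves Theorem 4.1.

We write $\lfloor\cdot\rceil$ for coordinatewise rounding. We use two standard facts.

- **(F1)** A ball of radius $a\sqrt m$ in $\mathbb R^m$ contains at most $(\sqrt{2\pi e}\,(a+\frac12))^m$ integer points. This follows by comparing volumes.
- **(F2)** If $\xi$ is uniform on the unit sphere of a subspace of dimension at least $m$, then $\mathbb Ee^{\langle\xi,v\rangle}\le e^{\|v\|^2/(2m)}$.

**Related work.** The study of bit complexity in convex optimization goes back to Tsitsiklis and Luo [2]. Lin, Kostina and Hassibi [3] obtain the optimal contraction factor of quantized gradient descent with one worker. Michelusi, Scutari and Lee [4] quantize a class of linearly convergent algorithms. Near-optimal compressed methods are known for particular smooth problem classes [5, 6]. These results concern specified methods or require linear convergence.

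The closest black-box result is the transfer theorem of Kerger et al. [7]. It turns inexact answers into exact answers for a nearby convex function, and it allows constraints and any dimension. Its additional error is proportional to $T$ times the oracle error, so the required precision grows with $T/\varepsilon$. In [8] a preconditioner is quantized and transmitted. Our matrix $G$ is never transmitted.

Several ingredients are borrowed.

- Reading an inexact run as an exact run on another problem is backward error analysis, as in Greenbaum's work on Lanczos iteration [9]. Lossy storage has been interpreted as a varying preconditioner in flexible GMRES [10].
- Decoding a sum from linear hashes is due to Körner and Marton [11], with lattice versions in [12, 13]. Random spherical codes are classical [14].
- The stability of Wishart matrices under adaptive matrix-vector queries was used in [15]. We need its analogue for the inverse matrix.
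- Step 3 of Appendix D.3 uses the layered coupling of [16, 17].

## B Proof of Theorem 2.2

**Proof sketch.** Each $p_k$ is orthogonal to the earlier $q$'s. Later columns therefore cannot affect an earlier push.

*Proof.* In a pull, $Q^\top w=Q^\top g-\Lambda b=0$. So in both kinds of request, the new $p$ and $q$ are orthogonal to the current $V$, and $\langle p,q\rangle\ne0$. Hence $Q$ has orthonormal columns, and $\Lambda$ is triangular and invertible.

A pull answer $h=Qb+\beta q$ satisfies $Hh=Pb+w=g$. The same holds when $w=0$.

Consider a push answered from the state $Q_j,P_j,\Lambda_j$. Its argument $u$ and answer $x$ lie in the range of $Q_j$. We compute $H^\top x$ in three parts.

- For $v\in V^\perp$, we have $\langle H^\top x,v\rangle=\langle x,Hv\rangle=0$.
- For $k>j$, we have $\langle H^\top x,q_k\rangle=\langle x,p_k\rangle=0$.
- Finally, $Q_j^\top H^\top x=P_j^\top Q_j\Lambda_j^{-\top}Q_j^\top u=Q_j^\top u$.

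Thus $H^\top x=u$, which proves part 1.

For part 2, take $H=I-(Q-P)Q^\top$. It satisfies the conditions of part 1, and its singular values lie in $[1-r,1+r]$. Put $G=(1-r)H^{-\top}$. ∎

## C Algorithms

Let $\delta=\gamma/C_1$, where $C_1$ is large in terms of $R$. Let $\eta'=\eta/(C_2T)$, where $C_2\ge8$ is a large constant. Let $\ell$ be a sufficiently large multiple of $\log(1/\eta')$. Write $m=\dim V^\perp$.

For $C$ large, (3) gives $m\ge d/2$, $T\le\delta^2d$ and $e^{-2m}\le\eta'$. Every step uses fresh coins. If a step cannot be completed, all remaining answers are zero.

### C.1 Shares and scalars

Each $p_k$ is held as a sum of private shares $p_{k,i}$. In a pull, worker $i$ forms
$$w_i=\Pi\Big(g_i-\sum_kb_kp_{k,i}\Big).$$
Since $w\perp V$, these vectors sum to $w$. The new share is $w_i/\beta$. In a push, the new share is $q/N$.

The space $V$ is spanned by public integer vectors, namely the rounded codewords and the integer parts of the pushes. For every such vector $z$ and every pulled $g$, the workers send the integers $\langle g_i,z\rangle$, and the server broadcasts their sum.

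Each $p_k$ and each $w$ is a public linear combination of pulled vectors and columns of $Q$. All nodes can therefore compute $\Lambda$, $b$ and $\langle q,w\rangle$ exactly.

The nodes likewise compute $\langle w,\omega_l\rangle$ for $\ell$ shared random sign vectors $\omega_l$, and set $s^2=\frac2\ell\sum_l\langle w,\omega_l\rangle^2$. By the Johnson–Lindenstrauss lemma for signs [18], $\|w\|\le s\le2\|w\|$ with probability at least $1-\eta'$. If $s=0$, the nodes treat $w$ as zero.

Altogether a request sends $O(T\ell)$ integers per link, each of $O(F+\log(Nd))$ bits.

### C.2 First encoding

**Lemma C.1.** Suppose $0<\|w\|\le s\le2\|w\|$ and $\delta\in(0,1)$. There is a random $\zeta\in V^\perp$ with rotation-invariant law, and a protocol in which each worker sends
$$m\log_2(36\sqrt N/\delta)+O\big(\log(Nd/(\delta\eta'))\big)$$
bits, with the following guarantee. With probability at least $1-2\eta'$, the server learns $y=w+\zeta$ and $\|\zeta\|\le\delta\|w\|/2$.

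*Proof.* Put $\Delta=\delta s/(4\sqrt{Nm})$. Draw a shared uniformly random isometry $O:V^\perp\to\mathbb R^m$. Draw shared independent vectors $U_i$, uniform on $[-\frac12,\frac12]^m$. Worker $i$ computes $k_i=\lfloor Ow_i/\Delta+U_i\rceil$.

Given $O$, the errors $\epsilon_i=k_i-U_i-Ow_i/\Delta$ are independent and uniform on the same cube. Define
$$y=\Delta O^\top\sum_i(k_i-U_i)=w+\zeta,\qquad\zeta=\Delta O^\top\sum_i\epsilon_i .$$
The errors are independent of $O$, so $\zeta$ is rotation invariant.

Each coordinate $X$ of $\sum_i\epsilon_i$ is sub-Gaussian with variance proxy $N/12$. Thus $\mathbb Ee^{3X^2/N}\le\sqrt2$. By Markov's inequality, $\|\sum_i\epsilon_i\|^2\le Nm$ except with probability $(\sqrt2e^{-3})^m\le e^{-2m}$. On this event, $\|\zeta\|\le\delta s/4\le\delta\|w\|/2$.

On the same event, $k=\sum_ik_i$ lies within distance $\varrho=2s/\Delta=8\sqrt{Nm}/\delta$ of $\sum_iU_i$. By (F1), this ball contains at most $J=(36\sqrt N/\delta)^m$ integer points.

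Choose a prime $p\in(2\varrho,4\varrho]$. These points are distinct modulo $p$. Draw a shared uniform matrix $\Phi$ over $\mathbb F_p$ with $\lceil\log_p(J/\eta')\rceil$ rows. Worker $i$ sends $\Phi k_i$, and the server adds the messages to obtain $\Phi k$. Another point of the ball has the same image with probability at most $\eta'$. Otherwise the server recovers $k$, and hence $y$. ∎

### C.3 Second encoding

The angle between $y$ and a uniform unit vector of $V^\perp$ has density at least $\pi^{-1}\sin^{m-2}\theta$. A codeword therefore lies in the required band with probability at least $\delta2^{-Rd}/\pi$.

Except with probability $\eta'$, one of the first $\lceil\pi\delta^{-1}2^{Rd}\ln(1/\eta')\rceil$ codewords does so. Its index takes $Rd+O(\log d)$ bits.

If $N=1$, the worker takes $y=w$ and sends this index itself. This proves all bit counts in Theorem 3.1.

## D Theorems for DECOV in Three Settings

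### D.1 Proof of Theorem 3.1

**Proof sketch.** Up to small corrections, each nonzero column of $Q-P$ is $\rho$ times a fresh random unit vector. These vectors are nearly orthonormal, so $\|Q-P\|$ is at most about $\rho$.

**Lemma D.1.** Let $\xi_1,\dots,\xi_T$ be adapted to a filtration. Suppose that, given the past, each is uniform on the unit sphere of a subspace of dimension at least $m_0$. Then $\Xi=[\xi_1,\dots,\xi_T]$ satisfies
$$\Pr(\|\Xi\|>1+\delta)\le2\cdot9^Te^{-\delta^2m_0/16}\qquad(0<\delta\le1).$$

*Proof.* Fix a unit vector $a\in\mathbb R^T$ and put $Y_t=\sum_{k\le t}a_k\xi_k$. Then
$$\|Y_t\|^2=\sum_{k\le t}a_k^2+X_t,\qquad X_t=2\sum_{k\le t}a_k\langle\xi_k,Y_{k-1}\rangle .$$
Stop the martingale $X_t$ when its absolute value first exceeds $\delta$. Until then, $\|Y_{k-1}\|^2\le2$. By (F2), the stopped martingale has moment generating function at most $e^{4\lambda^2/m_0}$ at $\lambda$. Hence $\Pr(|X_T|>\delta)\le2e^{-\delta^2m_0/16}$.

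Now $X_T=a^\top(\Xi^\top\Xi-I)a$. A union bound over a $\frac14$-net of size at most $9^T$ gives $\|\Xi^\top\Xi-I\|\le2\delta$ outside the stated probability. This implies $\|\Xi\|\le1+\delta$. ∎

*Proof of Theorem 3.1.* Consider a pull with $w\neq0$, a correct scale $s$ and no earlier failure. Define $y=w+\zeta$ whether or not the server decodes it. Define $c$ using the infinite sequence of codewords. Write
$$c=\cos\phi\,\hat w+\sin\phi\,\xi,$$
where $\hat w=w/\|w\|$ and $\xi$ is a unit vector in $V^\perp\cap w^\perp$.

Condition on the past, the request and $s$. The law of $c$ is invariant under orthogonal maps of $V^\perp$ that fix $w$. So $\xi$ is uniform on the unit sphere of a subspace of dimension at least $d-T$. For all other pulls, and to pad the sequence to length $T$, let $\xi$ be an independent uniform unit vector.

Say that a pull *fails* if one of the events in Appendix C fails, or if the matrix of the $\xi$'s so far has norm above $1+\delta$. By Lemma D.1 and (3), some pull fails with probability at most $4T\eta'+\eta/2\le\eta$.

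In a successful pull, $\angle(y,w)\le\delta$, so $\theta_0-\delta\le\phi\le\theta_0+2\delta$. Also $\|\Pi z/d-c\|\le1/(2\sqrt d)$, so $\|q-c\|\le1/\sqrt d$. Therefore
$$p=\frac{(1-\rho^2)\hat w}{\langle q,\hat w\rangle}=\lambda\,(c-\sin\phi\,\xi),\qquad\lambda=\frac{1-\rho^2}{\cos\phi\,\langle q,\hat w\rangle}=1+O(\delta).$$
It follows that
$$q-p=(1-\lambda)q+\lambda(q-c)+\lambda\sin\phi\,\xi .$$

Pushes contribute zero columns to $Q-P$. So $Q-P$ is a sum of three matrices.

- The first has orthogonal columns and norm $O(\delta)$.
- The second has Frobenius norm at most $2\sqrt{T/d}\le2\delta$.
- The third has norm at most $(\rho+O(\delta))(1+\delta)$.

Until the first failure, we thus have $\|Q-P\|\le r:=\rho+C_3\delta$, where $C_3$ depends only on $R$. For $C_1$ large, $r<1$ and $\frac{1+r}{1-r}\le(1+\gamma)\frac{1+\rho}{1-\rho}=D$. Theorem 2.2 completes the proof. ∎

**Remark (avoiding search).** The coordinates of $k-\sum_iU_i$ in Lemma C.1 are sub-Gaussian at scale $O(\sqrt N/\delta)$. It therefore suffices to send each coordinate of $k_i$ modulo an integer of order $\delta^{-1}\sqrt{N\log(dT/\eta)}$.

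The server can encode $y$ in the same way, as a single sender, and the nodes take $c$ to be the normalized result. Its law is symmetric about $w$, and $\phi=O(\delta)$. The proof above then applies with $\rho=0$ and gives $D=1+\gamma$. This version uses $\log_2(1/\gamma)+\frac12\log_2\log(dT/\eta)+O(1)$ downlink bits per coordinate, and $\frac12\log_2N$ more on the uplink, besides $S$.

### D.2 Proof of Theorem 3.2

**Proof sketch.** A linear scheme lets a node with no data learn a vector by Chebyshev iteration. Counting limits how fast it can do so.

*Proof.* Put $\tau=\frac{D-1}{D+1}$ and $K=\lceil nD^{2n}\tau^{-n}\rceil$. Let $\lambda_1,\dots,\lambda_n$ be the Chebyshev nodes of $[D^{-2},1]$. On this interval, $|\prod_k(1-\lambda/\lambda_k)|\le2\tau^n$.

Give worker 1 a uniform vector $a\in\{-K,\dots,K\}^d$. All other workers always submit zero. Call worker 2 the *receiver*, or the server if $N=1$.

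Set $r_0=a$. In step $k$, pull $r_{k-1}$ and push the answer, obtaining $x_k$. Worker 1 sets
$$r_k=r_{k-1}-\lfloor x_k/\lambda_k\rceil .$$
If this vector leaves $\mathcal Z$, the worker submits zero from then on.

On success, $x_k=GG^\top r_{k-1}$ and $\|I-GG^\top/\lambda_k\|\le D^2$. By induction, $\|r_k\|\le D^{2k}(K+k)\sqrt d$. The assumption on $F$ therefore keeps every $r_k$ in $\mathcal Z$. Moreover,
$$\|r_n\|\le2\tau^nK\sqrt d+\tfrac12nD^{2n}\sqrt d\le\tfrac52\tau^nK\sqrt d .$$

The receiver knows $a-r_n=\sum_k\lfloor x_k/\lambda_k\rceil$. Fix the coins so that at least half of the vectors $a$ lead to success. The receiver's estimate takes at most $2^{Bdn+1}$ values. By (F1), each value is close enough to at most $(13\tau^nK)^d$ vectors $a$. Hence
$$\tfrac12(2K)^d\le2^{Bdn+1}(13\tau^nK)^d .$$
Taking logarithms gives $Bn\ge n\log_2(1/\tau)-\log_2(6.5)-2/d\ge n\log_2(1/\tau)-5$. ∎

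### D.3 Proof of Theorem 3.3

**Proof sketch.** We find a law for $(q,\beta)$ under which Algorithm 1 gradually reveals a fixed inverse Wishart matrix. We then sample from this law although no node knows $\|w\|$.

For a subspace $U$, let $\mathcal W(U,\nu)$ be the law of $\sum_{l\le\nu}z_lz_l^\top$, where the $z_l$ are independent standard Gaussians in $U$. Inverses are taken on $U$.

Let $m=\dim U\ge3$, $\nu\ge m$ and $0\ne w\in U$. Define a law $\mathcal K(U,\nu,w)$ for $(q,\beta)$ as follows. Draw independent $\theta\in(0,\frac\pi2)$ and $X$ with
$$\tan^2\theta\sim\chi^2_{m-1}/\chi^2_{\nu-m+2},\qquad X\sim\chi^2_{\nu-m+1},$$
where the numerator and denominator are independent. Let $q$ be uniform among the unit vectors of $U$ at angle $\theta$ from $w$. Let $\beta=\|w\|/\sqrt X$.

**Lemma D.2.** Let $M\sim\mathcal W(U,\nu)$ and $v=M^{-1}w$. Put $q=v/\|v\|$ and $\beta=\sqrt{\langle v,w\rangle}$. Then $(q,\beta)\sim\mathcal K(U,\nu,w)$. Given $(q,\beta)$, the matrix $M-ww^\top/\beta^2$ has law $\mathcal W(U\cap q^\perp,\nu+1)$.

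*Proof.* By rotation and scaling, take $U=\mathbb R^m$ and $w=e_1$. Write
$$M=Xe_1e_1^\top+JBJ^\top,\qquad J=\begin{pmatrix}-a^\top\\ I\end{pmatrix}.$$
Here $B$ is the lower right block and $X$ is its Schur complement. Then $v=(1,a)/X$ and $\beta^2=1/X$.

By the block decomposition of Wishart matrices [19, Theorem 3.2.10], $X\sim\chi^2_{\nu-m+1}$ is independent of $(a,B)$. Also $B\sim\mathcal W(\mathbb R^{m-1},\nu)$, and $a\sim N(0,B^{-1})$ given $B$. The density of $(a,B)$ is thus proportional to
$$(\det B)^{(\nu-m+1)/2}\exp\big(-\tfrac12\operatorname{tr}B(I+aa^\top)\big).$$

Given $a$, the matrix $B$ is therefore Wishart with $\nu+1$ degrees of freedom and scale $(J^\top J)^{-1}$. So $JBJ^\top$ has scale $J(J^\top J)^{-1}J^\top$, which is the projection onto $q^\perp$.

Integrating out $B$ shows that $a$ has density proportional to $(1+\|a\|^2)^{-(\nu+1)/2}$. Hence $a$ is isotropic, and $\|a\|^2=\tan^2\theta$ has the stated law. ∎

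*Proof of Theorem 3.3.*

**Step 1: the distribution of $G$.** Put $\nu_0=\lceil d/\sin^2(\theta_0+4\delta)\rceil$ and draw $M\sim\mathcal W(\mathbb R^d,\nu_0)$. By [20, Theorem II.13], the eigenvalues of $M^{1/2}$ lie within $(1+\delta)\sqrt d$ of $\sqrt{\nu_0}$, except with probability $2e^{-\delta^2d/2}\le\eta/2$.

Let $c_0=\sqrt{\nu_0}-(1+\delta)\sqrt d$. Let $\mathcal G$ be the law of $c_0M^{-1/2}$ conditioned on this event. For $C_1$ large, its singular values lie in $[1/D,1]$. The variant multiplies all answers by $c_0$.

**Step 2: an ideal run.** Take $M$ without conditioning and run Algorithm 1 with $M_0=M$. Pushes of a span method add no columns. When $\dim V=j$ and $w\ne0$, compute $(q,\beta)$ from $M_j$ as in Lemma D.2, and set $M_{j+1}=M_j-pp^\top$.

By induction, $M_j\sim\mathcal W(V^\perp,\nu_0+j)$ given the history. Each pair $(q,\beta)$ therefore has conditional law $\mathcal K(V^\perp,\nu_0+j,w)$.

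At the end, $H=PQ^\top+M_j^{1/2}$ satisfies part 1 of Theorem 2.2, and $HH^\top=M$. The answers are thus those of a matrix $G$ with $GG^\top=c_0^2M^{-1}$. For a span method, this is the run with $G=c_0M^{-1/2}$.

It now suffices to sample from $\mathcal K$ within total variation $\eta/(2T)$ at each pull. The scalars of Appendix C.1 are obtained directly as exact inner products of shares with public vectors. This takes $O(T+\ell)$ scalars per request.

**Step 3: sampling the scalars.** We sample $\alpha=\|w\|\cos\theta$ and $\beta$ independently. Each has logarithm $\ln\|w\|+Z$, where $Z$ has a public density $\pi$.

For $\alpha$, the variable $2Z$ is the logarithm of a $\mathrm{Beta}(a,b)$ variable, with $a=\frac{\nu-m+2}2$ and $b=\frac{m-1}2$. For $\beta$, the variable $-2Z$ is the logarithm of $\chi^2_{\nu-m+1}$. Both densities are log-concave.

With $\psi'$ the trigamma function, the two variances are $\frac14(\psi'(a)-\psi'(a+b))$ and $\frac14\psi'(a-\frac12)$. Both are $\Omega(1/d)$. A log-concave density is at most the reciprocal of its standard deviation, so $\sup\pi=O(\sqrt d)$.

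Draw a shared uniform point under the graph of $\pi$. Let $[l,l+h]$ be the superlevel set of $\pi$ at the height of that point. Then $\mathbb E[1/h]=\sup\pi$. Draw a shared uniformly shifted grid of spacing $h$, and select its point in $\ln\|w\|+[l,l+h)$. This point has exactly the law of $\ln\|w\|+Z$.

To select it, the server only needs to know which cell of a shifted grid contains $\ln\|w\|$. The distance to a cell boundary is at most $x$ with probability at most $2x\,\mathbb E[1/h]=O(x\sqrt d)$.

For $k=1,\dots,\ell$, apply Lemma C.1 with $\delta_k=2^{-k}/\sqrt\ell$. The server computes
$$\|y\|^2-\mathbb E\|\zeta\|^2=\|w\|^2+2\langle w,\zeta\rangle+\big(\|\zeta\|^2-\mathbb E\|\zeta\|^2\big).$$
By (F2) and Bernstein's inequality, the last two terms are $O(\delta_k\|w\|^2\sqrt{\ell/d})$, except with probability $O(e^{-\ell})$. We also use hash failure probability $e^{-\ell}$ here. This gives a confidence interval for $\ln\|w\|$ of length $O(2^{-k}/\sqrt d)$.

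The server stops when this interval lies in one cell, and broadcasts the selected value. Stage $k$ is reached with probability $O(2^{-k})$. The expected cost per worker is therefore
$$\sum_kO(2^{-k})\,d\log(N\ell\,4^k)=O(d\log(N\ell)).$$
The procedure errs or fails to stop with probability $O(\ell e^{-\ell}+2^{-\ell})\le\eta'$. An incorrect scale $s$ has probability $e^{-\Omega(\ell)}$ and does not change the order of the expected cost.

**Step 4: sampling the direction.** Produce $c$ by steps 2 and 3 of Algorithm 2. Its angle with $w$ is at most $\theta_0+2\delta$, except with probability $O(\eta')$.

Since $j\le\delta^2d$, the ratio of the degrees of freedom defining $\theta$ is $(1+O(\delta^2))\tan^2(\theta_0+4\delta)$. Chi-square concentration gives $\theta\ge\theta_0+2\delta$, except with probability $2e^{-\Omega(\delta^2d)}\le\eta'$. Outside these events, $\langle c,w\rangle\ge\alpha>0$.

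Draw a shared uniform unit vector $c'\in V^\perp\cap c^\perp$. The nodes obtain $\langle c,w\rangle$ and $\langle c',w\rangle$. They take $q=c\cos\varphi+c'\sin\varphi$ for the least $\varphi\in[0,\pi]$ with $\langle q,w\rangle=\alpha$. Such a $\varphi$ exists by continuity.

For comparison, perform this construction with correct decoding, correct scalars and an infinite codebook. If $\langle c,w\rangle<\alpha$, instead choose an independent uniform vector at angle $\theta$ from $w$. Given $(\alpha,\beta)$, the result lies at angle $\theta$ and is invariant under rotations fixing $w$. The comparison pair thus has law exactly $\mathcal K$.

The actual pair differs from it with probability $O(\eta')$, which is at most $\eta/(2T)$ for $C_2$ large. Summing over the pulls and adding the conditioning in Step 1 proves the theorem. ∎

### D.4 Proof of Corollary 3.4

*Proof.* Let $I_t$ indicate that the pulls before round $t$ succeeded, in the sense of Appendix D.1.

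For the analysis only, replace the first failed pull by an exact one, with $q=p=w/\|w\|$ if $w\ne0$, and stop there. This adds at most a zero column to $Q-P$. Theorem 2.2 therefore always supplies a matrix $G$ with singular values in $[1/D,1]$. Put $u^*=G^{-1}x^*$.

When $I_t=1$, we have $x_t=Gu_t$ and $u_{t+1}=u_t-G^\top g_t$. Since $\|G\|\le1$,
$$\|u_{t+1}-u^*\|^2\le\|u_t-u^*\|^2+\|x_t-g_t-x^*\|^2-\|x_t-x^*\|^2 .$$
The last two terms do not involve $G$, so the hypothesis applies to them. Also $I_{t+1}\le I_t$, and $\|x_t-x^*\|\ge\|u_t-u^*\|/D$ when $I_t=1$. Hence $Y_t=\mathbb E[I_t\|u_t-u^*\|^2]$ satisfies
$$Y_{t+1}\le(1-a_t/D^2)Y_t+\sigma_t^2,\qquad Y_0\le D^2\|x^*\|^2 .$$
Unroll this recursion and take $\mathcal E=\{I_n=1\}$. On $\mathcal E$ we have $\|x_n-x^*\|\le\|u_n-u^*\|$. ∎

## E Proof of Theorem 4.1

We use [21, Proposition 4] with exact proximal steps. Suppose Nesterov's constant-momentum method, with step $1/L$, is run on an $L$-smooth, $\tilde\mu$-strongly convex function with gradient errors of norm at most $e_0$. With $\tilde\kappa=L/\tilde\mu$, its optimality gaps $\Delta_k$ satisfy
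$$\sqrt{\Delta_k}\le(1-\tilde\kappa^{-1/2})^{k/2}\sqrt{2\Delta_0}+e_0\sqrt{2/\tilde\mu}\sum_{i<k}(1-\tilde\kappa^{-1/2})^{i/2}.$$

*Proof.* Apply this to $f\circ G$, with $\tilde\kappa=D^2\kappa$ and $e_0=L\sqrt\varepsilon/(6\tilde\kappa)$. We have $\Delta_0\le L/2$, and the sum is at most $2\sqrt{\tilde\kappa}$. Therefore
$$\sqrt{\Delta_k}\le\sqrt L\,e^{-k/(2\sqrt{\tilde\kappa})}+\tfrac12\sqrt{L\varepsilon}.$$
This gives the stated number of iterations.

Each worker rounds $\nabla f_i/N$ to a grid of spacing $2e_0/(N\sqrt d)$, so the total rounding error is at most $e_0$. Vectors outside the word range are clipped.

As long as no clipping has occurred, the last display keeps the iterates within $\frac32\sqrt{2\tilde\kappa}$ of $u^*$. The next query point is then within $7D\sqrt\kappa$ of $x^*$. By induction, a word length $F=O(\log(dK\kappa/\varepsilon))$ ensures that a successful run never clips.

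With $T=O(\sqrt\kappa\log(4/\varepsilon))$, the assumption on $d$ implies (3) and $3S\le\gamma d$. Theorem 3.1 now gives the bit counts. ∎
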